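# Causal Inference with Functional Covariates under Feedback: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional covariates in economics are often time series that respond to earlier treatments and outcomes. This article studies estimation of the average treatment effect when such feedback is unrestricted. We assume sequential unconfoundedness, known bounds on overlap and on conditional second moments, and that the propensity score and outcome regressions are fixed functions of the current covariate. Suppose these functions have Hölder exponents $\gamma_p,\gamma_m>0$ in $\alpha$ coordinates of the curve. We construct a sequential doubly robust estimator that is asymptotically equivalent to its oracle version if $\max(\gamma_m,\gamma_p)>\alpha/2$, with no mixing or small ball condition. Otherwise, no estimator has this property uniformly in mean. If $\max(\gamma_m,\gamma_p)<\alpha/2$, the minimax rate over stationary processes whose oracle has variance $O(1/n)$ is $n^{-(\gamma_m+\gamma_p)/\{\alpha+2\min(\gamma_m,\gamma_p)\}}$. The same estimator attains this rate without knowing the exponents.

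**Keywords:** Causal inference; Feedback; Functional time series; Minimax rate; Semiparametric estimation

## 1. Introduction

Policy decisions are often based on curves, such as the recent path of an interest rate or a price index. Estimating the effect of the policy then requires adjustment for a functional covariate. The decision also affects the next curve, so the observations are rarely independent.

Kurisu, Otsu, and Xu (2025, hereafter KOX) proved that inverse probability weighting with a functional kernel estimator of the propensity score gives a $\sqrt n$-consistent, asymptotically normal and efficient estimator of the average treatment effect (ATE). Their Theorem 1 assumes an iid sample and small ball probabilities of order $h^\alpha$. It also assumes smoothness of order $\gamma$ for both the propensity score and the outcome regressions, and its bandwidth conditions $nh^{2\gamma}\to0$ and $nh^{2\alpha}\to\infty$ force $\gamma>\alpha$.

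This article allows the covariate to depend on the past in any way, and determines the smoothness that is then needed. Consider curves with $\alpha$ coordinates, as in Remark 1 of KOX. Let $\gamma_m$ and $\gamma_p$ be the Hölder exponents of the outcome regressions and the propensity score. Under the sequential unconfoundedness, overlap and moment conditions of Assumption 1, we show that the oracle estimator, which knows these functions, can be matched to first order, uniformly over the model, if and only if
$$\max(\gamma_m,\gamma_p)>\alpha/2. \tag{1.1}$$
For iid data our estimator has the limit distribution in Theorem 1 of KOX. In this example, therefore, independence and the small ball condition are removed, the required smoothness is halved, and it is required of only one of the two nuisance components. We also find the minimax orders of the risk and of the bias on both sides of the threshold. The upper bounds hold under entropy conditions on an arbitrary covariate space.

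For iid Euclidean covariates with a density bounded above and below, the threshold is $\gamma_m+\gamma_p>\alpha/2$ (Robins et al. 2009; Liu et al. 2017; see McClean et al. 2024 for a related functional). That condition is weaker than (1.1), and we do not improve it for iid data. Our lower bound shows that no method can retain it under unrestricted feedback. Also for independent data, Hirshberg and Wager (2021) obtain efficiency by balancing over a Donsker class of outcome regressions, and Gu (2026) uses balancing ideas to improve error bounds for general learners.

For dependent data, Angrist, Jordà, and Kuersteiner (2018) use a parametric propensity score. The closest nonparametric results that we know are those of van der Laan and Malenica (2018), Kato, McAlinn, and Yasui (2021), and Ballinari and Wehrli (2024). They require the product of two estimation errors to be $o(n^{-1/2})$. With optimal Hölder rates this means $\gamma_m\gamma_p>\alpha^2/4$, which is strictly stronger than (1.1). In linear models with many regressors, Lin et al. (2023) and Mikusheva and Sølvsten (2025) show that feedback can be costly. To our knowledge, the nonparametric threshold and minimax rates under feedback are new.

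Several tools are borrowed. The doubly robust score is that of Robins, Rotnitzky, and Zhao (1994). Our nuisance estimates use defensive forecasting (Vovk, Takemura, and Shafer 2005; Chernov et al. 2010), with an exponential inequality in the style of Delyon (2009). Chaining has been used in online regression by Gaillard and Gerchinovitz (2015), among others. The lower bound draws on the innovations idea of filtering theory (Kailath 1968).

Section 2 discusses feedback, Section 3 defines the estimator, and Section 4 states the results. All proofs are in the Appendix. The article is theoretical and reports no numerical work.

## 2. Functional Time Series and Feedback in Economics

In the empirical study of KOX, the treatment is a cut in the federal funds target rate and the functional covariate is the previous month's path of the effective rate. A cut this month moves next month's covariate. We use the word *feedback* for any dependence of the covariate on earlier treatments and outcomes.

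Feedback matters because the sharpest methods for iid data rely on independence between different parts of the sample. Errors from one part multiply errors from another, and the products average out. Under feedback, the location of a later observation can be determined by the error in an earlier one.

The following example, made precise in the proof of Theorem 3, shows that the difficulty affects every method. The covariate records a market regime and, within the regime, the public's current belief about an unknown feature of that regime. In one economy, the feature determines the propensity score and the treatment effect, and the belief merely tracks the evidence. In a second economy, the belief itself determines both. Unconfoundedness holds in both economies. When the belief follows Bayes' rule, the two can generate exactly the same distribution of data, although their ATEs differ.

## 3. Setup and Estimator

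At date $i=1,\dots,n$ we observe a covariate $X_i$ in a measurable space $\mathcal X$, a treatment $D_i\in\{0,1\}$, and the outcome $Y_i=Y_i(D_i)$. The covariate may include curves, Euclidean variables and lags. Let $\{\mathcal F_i\}$ be a filtration describing the information available just before treatment. Thus $X_i$ and all $(X_j,D_j,Y_j)$ with $j<i$ are $\mathcal F_i$-measurable.

**Assumption 1.** There are known constants $c\in(0,1/2)$ and $B>0$, and measurable functions $p:\mathcal X\to[c,1-c]$ and $m_0,m_1:\mathcal X\to[-B,B]$, such that for every $i$ and $d$:

(i) $D_i$ and $\{Y_i(0),Y_i(1)\}$ are conditionally independent given $\mathcal F_i$;

(ii) $\mathbb P(D_i=1\mid\mathcal F_i)=p(X_i)$ and $\mathbb E[Y_i(d)\mid\mathcal F_i]=m_d(X_i)$;

(iii) $\mathbb E[Y_i(d)^2\mid\mathcal F_i]\le B^2$.

Part (ii) says that the past enters the propensity score and the mean outcomes only through $X_i$. It is automatic for iid data with the natural filtration. Conservative values of $c$ and $B$ may be used. Nothing is assumed about the distribution of $X_i$ given the past.

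Let $\tau=m_1-m_0$. The ATE over the sample period is
$$\theta_n=\frac1n\sum_{i=1}^n\tau(X_i).$$
For stationary data we also consider the population ATE $\theta=\mathbb E[\tau(X_i)]$. Put $p_1=p$, $p_0=1-p$, $w_d=1/p_d$ and $A_{di}=\mathbb I\{D_i=d\}$. Our benchmark is the oracle estimator
$$\theta^\circ=\theta_n+\frac1n\sum_{i=1}^nU_i,\qquad U_i=\sum_{d=0}^1(2d-1)A_{di}w_d(X_i)\{Y_i-m_d(X_i)\}.$$
The feasible estimator replaces $m_d(X_i)$ and $w_d(X_i)$ by $\mathcal F_i$-measurable forecasts:
$$\hat\theta=\frac1n\sum_{i=1}^n(\hat\psi_{1i}-\hat\psi_{0i}),\qquad \hat\psi_{di}=\hat m_{di}+A_{di}\hat w_{di}(Y_i-\hat m_{di}). \tag{3.1}$$

The forecasts are computed separately for each $d$, so we fix $d$ and drop it from $A$, $m$ and $w$. The pair $z_i=(\hat m_i,\hat w_i)$ lies in $\mathcal Z=[-B,B]\times[1,1/c]$. Its residuals are
$$r_i^m=A_i(Y_i-\hat m_i),\qquad r_i^w=1-A_i\hat w_i.$$
With $\sigma=\max(2B,1/c)$, Assumption 1 gives, for $g\in\{m,w\}$,
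$$\mathbb E[r_i^g\mid\mathcal F_i]=p_d(X_i)\{g(X_i)-\hat g_i\},\qquad \mathbb E[(r_i^g)^2\mid\mathcal F_i]\le\sigma^2. \tag{3.2}$$
We choose the forecasts to make these residuals nearly orthogonal to many instruments at once.

Fix a finite or infinite list $f_3,f_4,\dots$ of bounded measurable functions on $\mathcal X$, called the *dictionary*. Examples are given in Section 4. For a candidate $z=(z_m,z_w)\in\mathcal Z$, define
$$u_{1i}(z)=z_m,\qquad u_{2i}(z)=z_w,\qquad u_{ji}(z)=f_j(X_i)\quad(j\ge3).$$
A *test* is a tuple $\nu=(g,j,k,l)$ with $g\in\{m,w\}$, $j,k\ge1$ and $l\in\{0,\dots,\lceil2\log_2n\rceil\}$. Its instrument and initial weight are
$$s_{\nu i}(z)=\frac{2^l}{\sqrt n}\{u_{ji}(z)-u_{ki}(z)\},\qquad W_{\nu0}=\frac{2^{-l}}{j^2k^2}.$$
Write $W_i=\sum_\nu W_{\nu i}$. Each date involves two steps.

1. Let $S_i(z)\in\mathbb R^2$ have components
$$S_i^g(z)=\sum_{\nu=(g,j,k,l)}W_{\nu,i-1}\,s_{\nu i}(z)\exp\{-\sigma^2s_{\nu i}(z)^2\},\qquad g\in\{m,w\}.$$
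Choose $z_i\in\mathcal Z$, measurably, so that
$$\max_{y\in\mathcal Z}S_i(z_i)'(y-z_i)\le W_{i-1}/n. \tag{3.3}$$

2. Observe $(D_i,Y_i)$. For each test $\nu=(g,j,k,l)$, with $s=s_{\nu i}(z_i)$ and $r=r_i^g$, set
$$W_{\nu i}=W_{\nu,i-1}\exp\{sr-s^2(r^2+\sigma^2)\}. \tag{3.4}$$

A solution of (3.3) always exists. The factor in (3.4) is at most $e^{1/4}$, so $0<W_{i-1}<\infty$. The series defining $S_i$ therefore converges uniformly, and $S_i$ is continuous. By Brouwer's theorem, the map sending $z$ to the projection of $z+S_i(z)$ on $\mathcal Z$ has a fixed point, where the left side of (3.3) is zero. By continuity, we may take the first solution in a fixed countable dense subset of $\mathcal Z$. This choice is measurable.

## 4. Asymptotic Theory

### 4.1. Convergence Rates of Weighted Residual Sums

For a random sequence $\Delta=\{\Delta_i\}$, let $\|\Delta\|_n^2=n^{-1}\sum_i\mathbb E[\Delta_i^2]$. A function $f$ is identified with the sequence $\{f(X_i)\}$. Then $\|f\|_n\le\sup|f|$, and $\|f\|_n$ is the usual $L^2$ norm for stationary data. Throughout, $n\ge2$, and $C$ denotes constants that depend only on the constants in the assumptions.

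Our first result controls weighted sums of residuals. The weights may involve the forecasts themselves.

**Proposition 1.** *Suppose Assumption 1 holds, and let $\Delta_i=u_{ji}(z_i)-u_{ki}(z_i)$ for some $j,k\ge1$. For $g\in\{m,w\}$ and every $\delta\in[1/n,1]$,*
$$\mathbb E\left|\frac1n\sum_{i=1}^n\Delta_ir_i^g\right|\le C\left(\delta+\frac{\|\Delta\|_n^2}{\delta}\right)\sqrt{\frac{\log(ejk/\delta)}{n}}.$$

The forecasts are also nearly as accurate as any early element of the dictionary.

**Proposition 2.** *Under Assumption 1, for $g\in\{m,w\}$,*
$$\|\hat g-g\|_n^2\le C\inf_{j\ge3}\left\{\|f_j-g\|_n^2+\frac{\log(jn)}n\right\}.$$

The bound in Proposition 1 does not involve the error $\|\hat g-g\|_n$. This is what allows us to go beyond a product of two estimation errors.

### 4.2. Asymptotic Properties of the Sequential Estimator

We measure the complexity of a function by
$$H_n(g,\varepsilon)=\inf\{\log j:\ j\ge3,\ \|f_j-g\|_n\le\varepsilon\}.$$
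When the dictionary lists successively finer coverings of a function class, this quantity plays the role of metric entropy.

**Assumption 2.** For each $d$, the functions $m_d$ and $w_d$ are labeled $g_d$ and $g_d^*$, in either order. There are constants $a,K>0$ such that, for all $\varepsilon\in(0,1]$:

(i) $\sup_nH_n(g_d,\varepsilon)\le K\varepsilon^{-a}$;

(ii) $\sup_nH_n(g_d^*,\varepsilon)<\infty$.

The researcher need not know the labeling, $a$ or $K$. Part (ii) imposes no rate. Suppose the $X_i$ have a common distribution, and the dictionary includes the rational-valued simple functions on a countable algebra generating the $\sigma$-field of $\mathcal X$. Then (ii) holds for every bounded measurable function.

**Theorem 1.** *Suppose Assumptions 1 and 2(i) hold.*

*(a) If $a<2$, then*
$$\mathbb E|\hat\theta-\theta_n|\le Cn^{-1/2},\qquad|\mathbb E[\hat\theta-\theta_n]|\le Cn^{-2/(2+a)}.$$
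*If Assumption 2(ii) also holds, then*
$$\sqrt n\,\mathbb E|\hat\theta-\theta^\circ|\to0. \tag{4.1}$$
*The convergence is uniform over models sharing the bounds in Assumptions 1 and 2.*

*(b) If $a>2$, and $H_n(g_d^*,\varepsilon)\le K\varepsilon^{-b}$ for some $b\ge a$, both $d$ and all $\varepsilon\in(0,1]$, then*
$$\mathbb E|\hat\theta-\theta_n|\le Cn^{-(a+b)/\{a(2+b)\}}.$$
*For $a=2$, the same bound holds with an additional factor $\log n$.*

By (4.1), $\hat\theta$ inherits any $\sqrt n$ limit distribution of the oracle. To construct standard errors, let $\hat U_i=\sum_d(2d-1)A_{di}\hat w_{di}(Y_i-\hat m_{di})$ and
$$\hat V=\frac1n\sum_{i=1}^n\hat U_i^2,\qquad\hat V_\theta=\frac1n\sum_{i=1}^n(\hat\psi_{1i}-\hat\psi_{0i}-\hat\theta)^2.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $a<2$.*

*(a) Assume $\sup_i\mathbb E|Y_i|^\zeta<\infty$ for some $\zeta>2$, and $n^{-1}\sum_i\mathbb E[U_i^2\mid\mathcal F_i]\xrightarrow{p}V$ for a constant $V>0$. Then $\hat V\xrightarrow{p}V$ and*
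$$\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}N(0,V).$$

*(b) Assume instead that the sample is iid, and let $V_\theta=\mathbb E[U_1^2]+\operatorname{var}\{\tau(X_1)\}$. Then $\hat V_\theta\xrightarrow{p}V_\theta$ and*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V_\theta).$$

The variance $V_\theta$ is the one in Theorem 1 of KOX, and equals the efficiency bound of Hahn (1998).

**Remark 1 (Infinite-dimensional covariates).** Let the $X_i$ lie in the unit ball of $L^2[0,1]$, and let $p(x)=G(\int\beta(t)x(t)\,dt)$, where $G$ and $\beta$ are unknown bounded Lipschitz functions. Composing coverings of the two Lipschitz classes gives Assumption 2(i) for $w_d$ with $a=1$. Small ball probabilities may decay exponentially here, which Assumption 2(ii) of KOX excludes.

**Remark 2 (Choice of semi-norm).** Countably many dictionaries can be interleaved, at the cost of an additive constant in the complexity attached to each. The researcher can therefore include one dictionary for every candidate semi-norm. It suffices that Assumption 2 holds for one candidate.

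**Remark 3 (Other first-stage estimators).** Propositions 1 and 2 use only that $f_j(X_i)$ is bounded and $\mathcal F_i$-measurable. The first few entries of the dictionary may thus be truncated estimators computed from past data, such as the kernel estimators of KOX. If they approximate $m_d$ and $w_d$ within $o(n^{-1/4})$ in $\|\cdot\|_n$ for both $d$, then (4.1) holds without Assumption 2. This follows from Proposition 2, (A.2) and (A.3).

### 4.3. Smoothness Threshold and Minimax Rates

Let $\mathcal C^\gamma(L)$ consist of the functions on a unit cube whose partial derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $L$, and whose derivatives of that highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $\xi:\mathcal X\to[0,1]^q$ be a known measurable map, such as a vector of rescaled Fourier coefficients.

**Proposition 3.** *There is a dictionary, depending only on $\xi$, with the following property. Let $\alpha,\gamma,L>0$. Suppose all $\xi(X_i)$ lie in a set that meets at most $L2^{t\alpha}$ dyadic cubes of side $2^{-t}$, for every $t\ge0$. If $g=\bar g\circ\xi$ with $\bar g\in\mathcal C^\gamma(L)$, then $H_n(g,\varepsilon)\le C\varepsilon^{-\alpha/\gamma}$ for all $\varepsilon\in(0,1]$.*

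For the semi-metric induced by $\xi$, the small ball condition of KOX implies this covering condition, because disjoint balls have total probability at most one. Their smoothness assumption concerns averages over spheres, and their Remark 1 derives it from ordinary smoothness of $\bar g$ and of the covariate density. Our comparison of exponents refers to that example. We do not claim that the two notions of smoothness are nested on general spaces.

We now show that Theorem 1 cannot be improved in that example. Fix an integer $\alpha\ge1$, orthonormal functions $\phi_1,\dots,\phi_\alpha$, exponents $\gamma_m,\gamma_p>0$, and constants $c\le1/4$ and $B,L\ge1$. Let $\mathcal P_n$ be the class of strictly stationary processes that satisfy Assumption 1 and
$$X_i=\sum_{k=1}^\alpha\xi_k(X_i)\phi_k,\quad\xi(X_i)\in[0,1]^\alpha,\quad m_0,m_1\in\mathcal C^{\gamma_m}(L),\quad p\in\mathcal C^{\gamma_p}(L),\quad n\operatorname{var}(\theta_n)\le L.$$
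Here $m_d$ and $p$ are viewed as functions of $\xi$. The last condition makes the oracle $\sqrt n$-consistent for $\theta$, so any slower rate is caused by not knowing the nuisance functions.

Put $\bar\gamma=\max(\gamma_m,\gamma_p)$, $\underline\gamma=\min(\gamma_m,\gamma_p)$, and
$$\rho_n=\begin{cases}n^{-2\bar\gamma/(\alpha+2\bar\gamma)}&\text{if }\bar\gamma\ge\alpha/2,\\ n^{-(\gamma_m+\gamma_p)/(\alpha+2\underline\gamma)}&\text{if }\bar\gamma<\alpha/2.\end{cases}$$
Then $\sqrt n\rho_n$ tends to zero, equals one, or diverges according as $\bar\gamma$ is above, at, or below $\alpha/2$.

**Theorem 3.** *Let $\hat\theta$ use the dictionary of Proposition 3.*

*(a) If $\bar\gamma\ne\alpha/2$, then, with infima over all integrable estimators,*
$$\inf_{\tilde\theta}\sup_{\mathcal P_n}\mathbb E|\tilde\theta-\theta|\asymp n^{-1/2}+\rho_n,\qquad\inf_{\tilde\theta}\sup_{\mathcal P_n}|\mathbb E\tilde\theta-\theta|\asymp\rho_n,$$
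*and $\hat\theta$ attains both orders. If $\bar\gamma=\alpha/2$, the lower bounds remain valid and $\hat\theta$ attains them within a factor $\log n$.*

*(b) An estimator with $\sup_{\mathcal P_n}\sqrt n\,\mathbb E|\tilde\theta-\theta^\circ|\to0$ exists if and only if $\bar\gamma>\alpha/2$. In that case $\hat\theta$ is one.*

*(c) If $\bar\gamma<\alpha/2$, there is $c_0>0$ such that every estimator satisfies*
$$\liminf_{n\to\infty}\sup_{\mathcal P_n}\mathbb P(|\tilde\theta-\theta|\ge c_0\rho_n)\ge1/2.$$

For example, take $\alpha=3$ and Lipschitz nuisance functions. Efficient estimation is possible with iid data (Liu et al. 2017), but the best rate under feedback is $n^{-2/5}$. In the other direction, take $\alpha=4$, $\gamma_p=3$ and $\gamma_m=1$. The product rate condition fails, yet $\hat\theta$ matches the oracle.

**Remark 4 (Scope of the lower bound).** All processes used for the bound $\rho_n$ share the same rule for generating the covariate, so knowing the rule does not help. They change with $n$ and are not mixing. Theorem 3 does not determine the threshold for classes with a prescribed mixing rate.

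Finally, we consider computation. The dictionary of Proposition 3 is infinite, and the proof of Theorem 1 uses elements whose index is exponential in a power of $n$. A much shorter list suffices for first-order inference.

**Proposition 4.** *There is a dictionary of size $O(n)$, depending only on $n$ and $\xi$, for which (4.1) holds uniformly over $\mathcal P_n$ whenever $\bar\gamma>\alpha/2$. Stationarity and the bound on $\operatorname{var}(\theta_n)$ are not needed. The resulting estimator can be computed with polynomially many arithmetic operations and function evaluations.*

## Appendix: Proofs

### A.1. A Basic Inequality

**Lemma 1.** *Suppose Assumption 1 holds. Let $(g,j,k,l)$ be a test, $\lambda=2^l/\sqrt n$, and $\Delta_i=u_{ji}(z_i)-u_{ki}(z_i)$. Then*
$$\mathbb E\left|\frac1n\sum_{i=1}^n\Delta_ir_i^g\right|\le2\sigma^2\lambda\|\Delta\|_n^2+\frac{2\log(jk)+l+4}{n\lambda}. \tag{A.1}$$

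*Proof.* For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. For $x\ge-1/2$ this follows from $x-x^2\le\log(1+x)$. For $x<-1/2$, the left side is below $3/4$ and the right side is at least $3/4$.

Let $s=s_{\nu i}(z_i)$, which is $\mathcal F_i$-measurable. By (3.2), (3.4) and $e^{-x}(1+x)\le1$,
$$\mathbb E[W_{\nu i}\mid\mathcal F_i]\le W_{\nu,i-1}\left[1+se^{-\sigma^2s^2}p_d(X_i)\{g(X_i)-\hat g_i\}\right].$$
Sum over $\nu$ and apply (3.3) with $y=(m(X_i),w(X_i))\in\mathcal Z$. This gives
$$\mathbb E[W_i\mid\mathcal F_i]\le W_{i-1}+p_d(X_i)S_i(z_i)'(y-z_i)\le(1+1/n)W_{i-1}.$$
Since $W_0\le4(\pi^2/6)^2<11$, we obtain $\mathbb EW_n\le11e$. By Jensen's inequality, $\mathbb E\log(1+W_n)\le4$.

Now use $W_{\nu n}\le W_n$ for the two tests $(g,j,k,l)$ and $(g,k,j,l)$. Taking logarithms,
$$\lambda\left|\sum_i\Delta_ir_i^g\right|\le\lambda^2\sum_i\Delta_i^2\{(r_i^g)^2+\sigma^2\}+2\log(jk)+l+\log(1+W_n).$$
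Take expectations, use (3.2), and divide by $n\lambda$. ∎

### A.2. Proof of Proposition 1

Let $H=\log(ejk/\delta)\ge1$. If $H\ge n$, the claim follows from the Cauchy–Schwarz bound $\sigma\|\Delta\|_n\le\sigma(\delta+\|\Delta\|_n^2/\delta)$.

Otherwise take $l=\lceil\log_2(\sqrt H/\delta)\rceil$. Since $1\le\sqrt H/\delta\le n^{3/2}$, this value is admissible, and $l\le CH$. The corresponding $\lambda$ lies between $\delta^{-1}\sqrt{H/n}$ and twice that number. Substitution in (A.1) proves the claim. ∎

### A.3. Proof of Proposition 2

If $n^{-1/2}>c/(8\sigma^2)$, then $n$ is bounded by a constant, and the claim follows from boundedness of $\hat g-g$. Otherwise there is an admissible $l\le\log_2n$ with $c/(16\sigma^2)<\lambda\le c/(8\sigma^2)$.

Let $\Delta_i=f_j(X_i)-\hat g_i$, which corresponds to $k=1$ or $k=2$. By (3.2) and the inequality $x(x+y)\ge(x^2-y^2)/2$,
$$\mathbb E\left[\frac1n\sum_i\Delta_ir_i^g\right]=\frac1n\sum_i\mathbb E\big[p_d(X_i)\Delta_i\{\Delta_i+(g-f_j)(X_i)\}\big]\ge\frac c2\|\Delta\|_n^2-\frac12\|f_j-g\|_n^2.$$
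By (A.1), the left side is at most $(c/4)\|\Delta\|_n^2+C\log(jn)/n$. Rearranging and using the triangle inequality completes the proof. ∎

### A.4. Proof of Theorem 1

Fix $d$, and write $g=g_d$ and $g^*=g_d^*$. Let
$$\psi_i=m(X_i)+A_iw(X_i)\{Y_i-m(X_i)\},\qquad\eta_i^m=A_i\{Y_i-m(X_i)\},\qquad\eta_i^w=1-A_iw(X_i).$$
The oracle $\theta^\circ$ is the difference between the two arms of $n^{-1}\sum_i\psi_i$. For either labeling of $(m,w)$, direct expansion gives
$$\frac1n\sum_i(\hat\psi_i-\psi_i)=\underbrace{\frac1n\sum_i\eta_i^g\{\hat g_i^*-g^*(X_i)\}}_{R_1}+\underbrace{\frac1n\sum_ir_i^{g^*}\{\hat g_i-g(X_i)\}}_{R_2}. \tag{A.2}$$
The summands of $R_1$ are martingale differences. Hence
$$\mathbb ER_1=0,\qquad\mathbb E|R_1|\le\sigma n^{-1/2}e_n,\qquad\text{where }e_n=\|\hat g^*-g^*\|_n\le C.$$
Likewise, $\theta^\circ-\theta_n$ has mean zero and $\mathbb E|\theta^\circ-\theta_n|\le Cn^{-1/2}$.

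For any bounded $\mathcal F_i$-measurable $\Delta_i$, splitting $r_i^{g^*}$ into its conditional mean and a martingale difference gives
$$\mathbb E\left|\frac1n\sum_i\Delta_ir_i^{g^*}\right|\le\|\Delta\|_n(e_n+\sigma n^{-1/2}). \tag{A.3}$$

We bound $R_2$ by chaining. Let $\varepsilon_t=2^{-t}n^{-1/(2+a)}$, and take any integer $J\ge0$ with $\varepsilon_J\ge1/n$. By Assumption 2(i), there are nonrandom dictionary elements $f_{(t)}$ with $\|f_{(t)}-g\|_n\le\varepsilon_t$ whose indices have logarithm at most $K\varepsilon_t^{-a}$. Proposition 2 gives $\|\hat g-g\|_n\le C\varepsilon_0$. Write
$$\hat g-g=(\hat g-f_{(0)})+\sum_{t=1}^J(f_{(t-1)}-f_{(t)})+(f_{(J)}-g).$$
Apply Proposition 1, for the residual $r^{g^*}$, to the first term with $\delta=\varepsilon_0$ and to the $t$th term of the sum with $\delta=\varepsilon_t$. Apply (A.3) to the last term. Since $\log(e/\varepsilon)\le C\varepsilon^{-a}$,
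$$\mathbb E|R_2|\le\frac C{\sqrt n}\sum_{t=0}^J\varepsilon_t^{1-a/2}+\varepsilon_Je_n. \tag{A.4}$$

*Part (a).* Take the largest admissible $J$, so that $\varepsilon_J<2/n$. The sum in (A.4) is of the order of its first term. Therefore
$$\mathbb E|R_2|\le Cn^{-1/2}\varepsilon_0^{1-a/2}+C/n\le Cn^{-2/(2+a)}=o(n^{-1/2}).$$
Combining the two arms proves the risk and bias bounds. Under Assumption 2(ii), Proposition 2 gives $\limsup_ne_n\le C\varepsilon$ for every $\varepsilon>0$. Thus $e_n\to0$, and (4.1) follows. These bounds depend on the model only through the bounds in the assumptions.

*Part (b).* Proposition 2 gives $e_n\le Cn^{-1/(2+b)}$. Let $\varepsilon^*=n^{-b/\{a(2+b)\}}$. Since $b\ge a\ge2$, we have $1/n\le\varepsilon^*\le\varepsilon_0$. Take the largest $J$ with $\varepsilon_J\ge\varepsilon^*$.

For $a>2$, the sum in (A.4) is of the order of its last term, and
$$n^{-1/2}(\varepsilon^*)^{1-a/2}=\varepsilon^*n^{-1/(2+b)}=n^{-(a+b)/\{a(2+b)\}}\ge n^{-1/2}.$$
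For $a=2$, the sum equals $J+1\le C\log n$. Both claims follow. ∎

### A.5. Proof of Theorem 2

In case (a), the $U_i$ are martingale differences with bounded moments of order $\zeta>2$, and their average conditional variance converges to $V$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\sqrt n(\theta^\circ-\theta_n)\xrightarrow{d}N(0,V)$. The martingale differences $U_i^2-\mathbb E[U_i^2\mid\mathcal F_i]$ have bounded moments of order $\zeta/2>1$, so their average tends to zero in probability. Hence $n^{-1}\sum_iU_i^2\xrightarrow{p}V$.

In case (b), $\theta^\circ$ is the average of the iid variables $\tau(X_i)+U_i$, which have mean $\theta$ and variance $V_\theta$. The classical central limit theorem and law of large numbers apply.

In both cases, (4.1) transfers the limit distribution to $\hat\theta$. Moreover, in each arm,
$$A_i\hat w_i(Y_i-\hat m_i)-w(X_i)\eta_i^m=\{\hat w_i-w(X_i)\}\eta_i^m-A_i\hat w_i\{\hat m_i-m(X_i)\}.$$
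Proposition 2 therefore gives $\|\hat U-U\|_n\to0$, and $\|\hat\psi-\psi\|_n\to0$ in each arm. Consistency of $\hat V$ and $\hat V_\theta$ follows from the triangle inequality for the empirical $L^2$ norm. ∎

### A.6. Proof of Proposition 3

The argument is a coded version of the classical entropy bound of Kolmogorov and Tikhomirov (1959). At each level $t$, partition $[0,1]^q$ into nested dyadic cubes of side $2^{-t}$. For a cube $Q$ of level $t$ with center $x_Q$, and a multi-index $\mathbf k$, define the local monomial
$$\chi_{Q,\mathbf k}(x)=\mathbb I\{x\in Q\}\{2^t(x-x_Q)\}^{\mathbf k}.$$
The dictionary consists of the functions
$$\sum_{t=0}^J\sum_{Q\in\mathcal Q_t}\sum_{|\mathbf k|\le r}2^{-s-(J-t)}N_{Q,\mathbf k}\,\chi_{Q,\mathbf k}\circ\xi.$$
Here $J,r,s$ are nonnegative integers, the $N_{Q,\mathbf k}$ are integers, and $\mathcal Q_0,\dots,\mathcal Q_J$ are the levels of a rooted tree of dyadic cubes.

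Encode the tree with $2^q$ bits per cube. Encode each integer $N$ by a self-delimiting string of length $O(\log(2+|N|))$. List the functions in order of code length. The logarithm of an index is then at most a constant multiple of the code length.

Given $\bar g$, let $\mathcal Q_t$ consist of the cubes of level $t$ that meet the set in the proposition, and let $r=\lceil\gamma\rceil-1$. Let $P_Q$ be the Taylor polynomial of $\bar g$ of degree $r$ at $x_Q$. Write $Q^-$ for the parent of $Q$, with $P_{Q^-}=0$ at the root. Taylor's theorem for $\bar g$ and its derivatives gives, on $Q$,
$$P_Q-P_{Q^-}=\sum_{|\mathbf k|\le r}\beta_{Q,\mathbf k}\chi_{Q,\mathbf k},\qquad|\beta_{Q,\mathbf k}|\le C2^{-t\gamma}. \tag{A.5}$$
The sum of these terms over levels $t\le J$ telescopes, and approximates $\bar g$ within $C2^{-J\gamma}$ on the given set.

Take $s=\lceil J\gamma\rceil$, and round each $\beta_{Q,\mathbf k}$ to a multiple of $2^{-s-(J-t)}$. Rounding adds an error of at most $C2^{-J\gamma}$, and the resulting integers are bounded by $C2^{(J-t)(\gamma+1)}$. The code length is at most
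$$C\sum_{t=0}^J2^{t\alpha}(J-t+1)\le C2^{J\alpha}.$$
Choosing $J$ with $2^{-J\gamma}$ of order $\varepsilon$ proves the result. ∎

### A.7. Proof of Theorem 3

*Upper bounds.* By overlap, $w_d\in\mathcal C^{\gamma_p}(C)$. Proposition 3 allows us to apply Theorem 1 with $a=\alpha/\bar\gamma$ and $b=\alpha/\underline\gamma$. On $\mathcal P_n$ we have $\mathbb E\theta_n=\theta$ and $\mathbb E|\theta_n-\theta|\le\sqrt{L/n}$. This gives the upper bounds in (a) and sufficiency in (b).

For the lower bounds, we construct one process and a mixture of other processes under which the observed sample has exactly the same distribution. We identify $X_i$ with its coefficient vector.

*Step 1: Scales.* Fix $\beta_m\ge\gamma_m$ and $\beta_p\ge\gamma_p$, and let $\beta=\min(\beta_m,\beta_p)$. For a small constant $\kappa\in(0,1/8]$, put
$$h^{-1}=\lceil2n^{1/(\alpha+2\beta)}\rceil,\quad\delta_m=\kappa h^{\beta_m},\quad\delta_p=\kappa h^{\beta_p},\quad T=\lceil h^{-2\beta}\rceil,\quad G=\lceil n/T\rceil+1.$$
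With $\delta=\max(\delta_m,\delta_p)$, we have $\delta^2T\le2\kappa^2$. For large $n$, also $T\le n$ and $G\le h^{-\alpha}$. Select $G$ cells of the regular partition of $[0,1]^\alpha$ with side $h$, and denote their centers by $x_1,\dots,x_G$.

*Step 2: Nuisance functions.* Set $Y_i(0)=0$. Given $\mathcal F_i$, let $Y_i(1)\in\{-1,1\}$ have mean $m_1(X_i)$ and be independent of $D_i$.

Let $\Psi:\mathbb R^\alpha\to[0,1]$ be smooth, have compact support in $(-1/2,1/2)^\alpha$, and equal one on $[-1/4,1/4]^\alpha$. Define
$$M(\mu)=\delta_m\frac{\mu+\delta_p}{1+\delta_p\mu}.$$
In cell $k$, write $v=(x-x_k)/h$. For $\omega\in\{-1,1\}^G$, define the nuisance functions of processes $P_\omega$ and $P_*$ by
$$\begin{aligned}P_\omega:&\quad p(x)=\tfrac12+\tfrac12\delta_p\omega_k\Psi(v),&m_1(x)&=\delta_m\omega_k\Psi(v),\\ P_*:&\quad p(x)=\tfrac12+2\delta_pv_1\Psi(v),&m_1(x)&=M(4v_1)\Psi(v).\end{aligned}$$
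Outside the selected cells, $p=1/2$ and $m_1=0$. The derivatives of order $j$ of $p-1/2$ and of $m_1$ are bounded by $C_j\delta_ph^{-j}$ and $C_j\delta_mh^{-j}$. For small $\kappa$, the functions therefore belong to the required Hölder balls, with $1/4\le p\le3/4$ and $|m_1|\le1$.

For $\mu\in[-1,1]$, let $x_k(\mu)=x_k+(h\mu/4,0,\dots,0)$. Define a distribution $\Pi_\mu$ for $O=(D,Y)$ by
$$\Pi_\mu(0,0)=\frac{1-\delta_p\mu}2,\qquad\Pi_\mu(1,y)=\frac{1+\delta_p\mu+y\delta_m(\mu+\delta_p)}4,\quad y=\pm1.$$
At the covariate value $x_k(\mu)$, the pair $O$ has distribution $\Pi_{\omega_k}$ under $P_\omega$, and $\Pi_\mu$ under $P_*$. The family is affine in $\mu$:
$$\Pi_\mu=\frac{1+\mu}2\Pi_1+\frac{1-\mu}2\Pi_{-1}. \tag{A.6}$$

*Step 3: Feedback.* Time is divided into blocks of length $T$, which visit the $G$ cells in cyclic order. Within a block in cell $k$, start from $\mu_1=0$, set the covariate at step $t$ equal to $x_k(\mu_t)$, and update
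$$\mu_{t+1}=\mu_t+(1-\mu_t^2)\frac{\Pi_1(O_t)-\Pi_{-1}(O_t)}{2\Pi_{\mu_t}(O_t)}. \tag{A.7}$$
This is Bayes' rule for the mean of an unknown sign, so $\mu_t\in[-1,1]$. The same rule is used under every $P_\omega$ and under $P_*$.

Concatenate independent blocks over the whole time line. Shift the origin by an independent variable that is uniform on $\{0,\dots,GT-1\}$. Each resulting process is strictly stationary. It satisfies Assumption 1 with $\mathcal F_i$ generated by the shift and the past.

*Step 4: The variance condition.* Under $P_\omega$, the sequence $\tau(X_i)$ is bounded by $\delta_m$ and has period $GT\in[n,n+2T]$. Its average over a period is
$$\theta_\omega=\frac{\delta_m}G\sum_{k=1}^G\omega_k.$$
Hence $|\theta_n-\theta_\omega|\le4\delta_mT/n$, and $n\operatorname{var}(\theta_n)\le32\kappa^2$.

Under $P_*$, the ATE is $\theta_*=T^{-1}\sum_{t=1}^T\mathbb E_*M(\mu_t)$, and $|M|\le\delta_m$ on $[-1,1]$. The sample meets at most $G$ blocks. Given the shift, $n(\theta_n-\theta_*)$ is a sum of independent block contributions. Each is bounded by $2\delta_mT$, and all but the first and last have mean zero. Thus
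$$n\operatorname{var}(\theta_n)\le(4G+16)\delta_m^2T^2/n\le C\kappa^2.$$
For small $\kappa$, all these processes belong to $\mathcal P_n$.

*Step 5: Equality of distributions.* Draw $\omega$ uniformly from $\{-1,1\}^G$ and generate data from $P_\omega$. In a block in cell $k$, the variables $O_t$ are iid $\Pi_{\omega_k}$ given $\omega_k$. By (A.7) and induction,
$$\mu_t=\mathbb E[\omega_k\mid O_1,\dots,O_{t-1}].$$
By (A.6), the distribution of $O_t$ given $O_1,\dots,O_{t-1}$ is $\Pi_{\mu_t}$. This is also its conditional distribution under $P_*$. The covariates are the same functions of earlier observations in both cases, so the whole block has the same distribution.

Given the shift, the blocks that meet the sample lie in distinct cells, and so involve independent signs. Therefore
$$2^{-G}\sum_\omega P_\omega=P_*\quad\text{as distributions of }\{X_i,D_i,Y_i\}_{i=1}^n. \tag{A.8}$$

*Step 6: Separation of the ATEs.* The average of $\theta_\omega$ over $\omega$ is zero. Under $P_*$, the sequence $\mu_t$ is a martingale starting from zero. Since $\Pi_\mu(o)\ge1/8$ and $|\Pi_1(o)-\Pi_{-1}(o)|\le\delta$ for each of the three outcomes $o$, its increments are bounded by $4\delta$. Hence
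$$\mathbb E_*\mu_t^2\le16\delta^2T\le1/2.$$
Moreover,
$$M(\mu)=\delta_m\mu+\delta_m\delta_p\frac{1-\mu^2}{1+\delta_p\mu}\ge\delta_m\mu+\tfrac12\delta_m\delta_p(1-\mu^2).$$
It follows that $\theta_*\ge\delta_m\delta_p/4$.

*Step 7: Conclusions.* By (A.8), every integrable estimator satisfies
$$\theta_*=(\theta_*-\mathbb E_*\tilde\theta)+2^{-G}\sum_\omega(\mathbb E_\omega\tilde\theta-\theta_\omega).$$
Consequently,
$$\sup_{\mathcal P_n}|\mathbb E\tilde\theta-\theta|\ge\frac{\delta_m\delta_p}8\ge C^{-1}n^{-(\beta_m+\beta_p)/(\alpha+2\beta)}.$$
Take $(\beta_m,\beta_p)=(\gamma_m,\gamma_p)$ if $\bar\gamma<\alpha/2$, and $(\beta_m,\beta_p)=(\bar\gamma,\bar\gamma)$ otherwise. This proves the lower bound $\rho_n$ for the bias, and hence for the risk.

For the remaining risk bound, take iid data with $p=1/2$, $Y(0)=0$ and $Y(1)\in\{-1,1\}$, and compare $m_1=0$ with $m_1=1/(4\sqrt n)$. The two sample distributions have Kullback–Leibler divergence at most $1/16$, so Le Cam's two-point bound gives the order $n^{-1/2}$. This completes (a).

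Since $\mathbb E\theta^\circ=\theta$, we have $\mathbb E|\tilde\theta-\theta^\circ|\ge|\mathbb E\tilde\theta-\theta|$. If $\bar\gamma\le\alpha/2$, then $\rho_n\ge n^{-1/2}$, which proves necessity in (b).

For (c), the average of $\theta_\omega^2$ is $\delta_m^2/G\le1/n=o(\theta_*^2)$. Thus $|\theta_\omega|\le\theta_*/4$ for all but a vanishing fraction of the $\omega$. By (A.8), either $P_*(\tilde\theta\le\theta_*/2)\ge1/2$, or the average of $P_\omega(\tilde\theta>\theta_*/2)$ is at least $1/2$. In either case, some process in $\mathcal P_n$ has $|\tilde\theta-\theta|\ge\theta_*/4$ with probability at least $1/2-o(1)$. ∎

### A.8. Proof of Proposition 4

Interleave two lists. The first contains the first $n$ elements of the dictionary of Proposition 3. The second contains the zero function followed, in order of level, by all $\chi_{Q,\mathbf k}\circ\xi$ with $|\mathbf k|\le\alpha/2$ and level $t$ satisfying $2^{t\alpha}\le n$. The combined list has size $O(n)$.

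Use (A.2), with $g$ the smoother nuisance function. Every fixed element of the original dictionary is eventually included, so Proposition 2 gives $e_n\to0$ uniformly. It remains to show that $\sqrt n\,\mathbb E|R_2|\to0$.

Let $\gamma=\min(\bar\gamma,\lfloor\alpha/2\rfloor+1)>\alpha/2$. Fix $J\ge1$, and let $f$ be the approximation to $g$ of depth $J$ from Section A.6. For large $n$, Proposition 2 gives $\|\hat g-f\|_n\le C2^{-J\gamma}$. By Proposition 1, the contribution of $\hat g-f$ to $\sqrt n\,\mathbb E|R_2|$ is at most $C2^{-J(\gamma-\alpha/2)}$.

By (A.5), $g-f$ is a combination of the listed monomials plus a uniform error $O(n^{-\gamma/\alpha})=o(n^{-1/2})$. Its coefficients at level $t$ are bounded by $C2^{-\gamma\max(t,J)}$. Apply Proposition 1 to each monomial, paired with the zero function, with
$$\delta_{Q,\mathbf k}=\max(\|\chi_{Q,\mathbf k}\circ\xi\|_n,\,2^{-t\alpha/2}).$$
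The logarithm in that proposition is at most $C(t+1)$. Cubes of one level are disjoint, so the Cauchy–Schwarz inequality bounds the sum of the $\delta_{Q,\mathbf k}$ at level $t$ by $C2^{t\alpha/2}$. Therefore, uniformly over the model,
$$\limsup_n\sqrt n\,\mathbb E|R_2|\le C\sum_{t\ge0}\sqrt{t+1}\,2^{t\alpha/2-\gamma\max(t,J)}\le C\sqrt J\,2^{-J(\gamma-\alpha/2)}.$$
Letting $J\to\infty$ proves (4.1).

Finally, there are $O(n^2\log n)$ tests. The left side of (3.3), divided by $W_{i-1}$, is Lipschitz in $z_i$ with constant $O(n^{3/2})$ and vanishes at some point. A search over a two-dimensional grid with mesh a small multiple of $n^{-5/2}$ therefore finds a solution. ∎

## References

Angrist, J. D., Jordà, Ò., and Kuersteiner, G. M. (2018), "Semiparametric Estimates of Monetary Policy Effects: String Theory Revisited," *Journal of Business & Economic Statistics*, 36, 371–387.

Ballinari, D., and Wehrli, A. (2024), "Semiparametric Inference for Impulse Response Functions Using Double/Debiased Machine Learning," working paper.

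Chernov, A., Kalnishkan, Y., Zhdanov, F., and Vovk, V. (2010), "Supermartingales in Prediction with Expert Advice," *Theoretical Computer Science*, 411, 2647–2669.

Delyon, B. (2009), "Exponential Inequalities for Sums of Weakly Dependent Variables," *Electronic Journal of Probability*, 14, 752–779.

Gaillard, P., and Gerchinovitz, S. (2015), "A Chaining Algorithm for Online Nonparametric Regression," in *Conference on Learning Theory*.

Gu, Y. (2026), "Optimal Use of a Black-Box Learner in Semiparametric Estimation," arXiv:2607.21541.

Hahn, J. (1998), "On the Role of the Propensity Score in Efficient Semiparametric Estimation of Average Treatment Effects," *Econometrica*, 66, 315–331.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Hirshberg, D. A., and Wager, S. (2021), "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206–3227.

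Kailath, T. (1968), "An Innovations Approach to Least-Squares Estimation, Part I," *IEEE Transactions on Automatic Control*, 13, 646–655.

Kato, M., McAlinn, K., and Yasui, S. (2021), "The Adaptive Doubly Robust Estimator and a Paradox Concerning Logging Policy," in *Advances in Neural Information Processing Systems*, 34.

Kolmogorov, A. N., and Tikhomirov, V. M. (1959), "ε-Entropy and ε-Capacity of Sets in Function Spaces," *Uspekhi Matematicheskikh Nauk*, 14, 3–86.

Kurisu, D., Otsu, T., and Xu, M. (2025), "Nonparametric Causal Inference with Functional Covariates," *Journal of Business & Economic Statistics*, DOI: 10.1080/07350015.2025.2501563.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023), "Statistical Limits of Adaptive Linear Models: Low-Dimensional Estimation and Inference," in *Advances in Neural Information Processing Systems*, 36.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017), "Semiparametric Efficient Empirical Higher Order Influence Function Estimators," arXiv:1705.07577.

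McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024), "Double Cross-fit Doubly Robust Estimators: Beyond Series Regression," arXiv:2403.15175.

Mikusheva, A., and Sølvsten, M. (2025), "Linear Regression with Weak Exogeneity," *Quantitative Economics*, 16.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

van der Laan, M. J., and Malenica, I. (2018), "Robust Estimation of Data-Dependent Causal Effects Based on Observing a Single Time-Series," working paper.

Vovk, V., Takemura, A., and Shafer, G. (2005), "Defensive Forecasting," in *International Workshop on Artificial Intelligence and Statistics*.
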